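\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{T}{Theorem}

\begin{document}

\title{\bf Orthogonality of Point Parameters in Sequential Causal Inference:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that discrete treatments and covariates alternate in time and are
followed by a normal outcome of constant variance. Yin and Wang described the
mean of this outcome by point effects of treatments, point effects of
covariates and a grand mean. Their main theorem states that the score function
for a point effect of treatment involves only the point effects at the same
time and on the same stratum, and that estimates at different times are
independent. In this article, we derive both statements from one observation:
of two contrasts taken within different strata, one is constant on the stratum
where the other sums to zero. The Gram matrix of the contrasts is therefore
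block diagonal. Its inverse gives the score function, and the matrix itself
gives the covariance of the estimates. The proof covers any length of
treatment sequence, any numbers of levels and any stratum sizes.
\end{abstract}

\section{Introduction}

In longitudinal studies, a covariate measured between two treatments often
responds to the first treatment and guides the choice of the second. The causal
effect of the treatment sequence can then be expressed through the mean
outcomes given complete histories (Robins 1986). These means are numerous,
however, and simple models for them can exclude the null hypothesis of no
effect (Robins \& Wasserman 1997).

Yin \& Wang (2014a) replaced these means by point parameters, an approach
developed further by Wang \& Yin (2015, 2020a). Theorem 1 of Yin \& Wang
(2014a) allows the point effects at different times to be estimated separately.
Its proof first expresses every mean in the point parameters by a backward
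recursion through all treatments and covariates. It then differentiates this
expression, sums over complete histories, substitutes the recursion once more
and cancels the nuisance term. Independence of the estimates is stated as a
consequence, without a separate argument. The binary case appears in Yin \&
Wang (2014b, Proposition 1), and a related statement of zero covariance in
Wang \& Yin (2020b, formula (17)).

The idea used here is classical in other fields. Nested factors give orthogonal
subspaces in the analysis of variance (see Tjur 1984). For binary variables,
the contrasts below are, up to scale, the unbalanced Haar wavelets of Girardi
\& Sweldens (1997). The closest work outside causal inference is Kolaczyk \&
Nowak (2004), who factorized the normal likelihood over a binary recursive
partition into conditional densities indexed by such contrasts. We claim no
novelty for the orthogonality itself.

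In this article, we show that this orthogonality yields the whole theorem of
Yin and Wang in a few lines. None of the results cited above is used in the
proof. Section 2 sets the notation, and Section 3 writes the point parameters
as contrasts. Section 4 states the theorem and examines the role of its
variance condition. Section 5 gives an example, and Section 6 compares the
proof with earlier ones. The proofs are given in full in Supplementary
Material A at the end of the article.

\section{Background and Notation}

\subsection{Histories and strata}

On each of $N$ units we observe discrete treatments $z_t$ and discrete
covariate vectors $\mathbf x_t$ in the order
$$
z_1,\ \mathbf x_1,\ z_2,\ \ldots,\ \mathbf x_{T-1},\ z_T,
$$
and then an outcome. Write $\mathbf z_1^t=(z_1,\ldots,z_t)$, and similarly
$\mathbf x_1^t$. A \emph{history} $h$ is an initial segment, possibly empty, of
the values observed on some unit. It is \emph{complete} if it includes $z_T$.
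\emph{Stratum} $h$ consists of the $n(h)>0$ units whose values begin with $h$.
If $h$ is not complete, the value $a$ of the next variable splits stratum $h$
into \emph{substrata} $(h,a)$.

The value $a=0$ denotes the control treatment or the reference level of the
covariate. If it does not occur after $h$, comparisons with it cannot be
estimated, and we let $0$ denote any one value that does occur.

\subsection{Mean of the outcome}

As in Yin \& Wang (2014a), we condition on the treatments and covariates of all
units, so the strata are fixed and the outcomes
$\mathbf y=(y_1,\ldots,y_N)'$ are independent. The mean $m_i$ of $y_i$ is an
arbitrary function of the complete history of unit $i$. Thus
$\mathbf m=(m_1,\ldots,m_N)'$ ranges over the space
$$
M=\{\mathbf u\in\mathbb R^N:\ \mathbf u \mbox{ is constant on the stratum of
each complete history}\},
$$
whose dimension is the number of complete histories. Let $\mu(h)$ be the
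average of $m_i$ over stratum $h$. Equivalently, $\mu(h)$ is the average of the
means given complete histories, weighted by their proportions in stratum $h$.

\section{Point Parametrization by Nested Contrasts}

\subsection{Point parameters and their blocks}

The point parameters of Yin \& Wang (2014a) are the grand mean
$\mu=N^{-1}\sum_i m_i$ and the differences
\begin{equation}\label{point}
\mu(h,a)-\mu(h,0),\qquad a\neq 0 .
\end{equation}
For $h=(\mathbf z_1^{t-1},\mathbf x_1^{t-1})$ and $a=z_t$, difference
(\ref{point}) is the point effect of treatment
$\theta(\mathbf z_1^{t-1},\mathbf x_1^{t-1},z_t)$. For
$h=(\mathbf z_1^{t},\mathbf x_1^{t-1})$ and $a=\mathbf x_t$, it is the point
effect of covariate $\gamma(\mathbf z_1^{t},\mathbf x_1^{t-1},\mathbf x_t)$.
We say that the differences with the same $h$ form \emph{block} $h$, and that
the grand mean forms a block of its own. Let $\Psi$ be the column of all point
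parameters, listed block by block.

\subsection{Orthogonality between blocks}

Let $\mathbf 1_h\in\mathbb R^N$ be the indicator of stratum $h$. The grand mean
is the inner product of $\mathbf m$ with $\mathbf w_*=(1/N,\ldots,1/N)'$, and
(\ref{point}) is its inner product with the contrast
\begin{equation}\label{contrast}
\mathbf w_{h,a}=\frac{\mathbf 1_{(h,a)}}{n(h,a)}
-\frac{\mathbf 1_{(h,0)}}{n(h,0)} .
\end{equation}
Taking these vectors as the rows of a matrix $W$, we have $\Psi=W\mathbf m$.
In Supplementary Material A, we verify that rows from different blocks are
orthogonal, that is,
\begin{equation}\label{gram}
G=WW' \mbox{ is block diagonal}.
\end{equation}
A count of the rows then shows that $G$ is invertible and that
\begin{equation}\label{inverse}
\mathbf m=W'G^{-1}\Psi ,
\end{equation}
where $\Psi$ varies freely as $\mathbf m$ ranges over $M$.

\section{Estimating Point Parameters by Maximum Likelihood}

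\subsection{Normal outcome with a common variance}

If the outcomes are normal with variance $\sigma^2$, the log likelihood is, up
to a constant,
\begin{equation}\label{lik}
\ell(\Psi)=-\frac{\|\mathbf y-\mathbf m\|^2}{2\sigma^2},
\end{equation}
with $\mathbf m$ given by (\ref{inverse}). The score function for a point
parameter is the partial derivative of $\ell$ with respect to it, and the
maximum-likelihood (ML) estimate $\hat\Psi$ is the maximizer of $\ell$. In
Supplementary Material A, we prove

\begin{T}\label{main}
Let the outcomes be independent and normal with a common known variance
$\sigma^2>0$, given the treatments and covariates.

{\rm (a)} The score function for a point parameter involves no parameter
outside its block. In particular, the score function for
$\theta(\mathbf z_1^{t-1},\mathbf x_1^{t-1},z_t)$ involves only the parameters
$\theta(\mathbf z_1^{t-1},\mathbf x_1^{t-1},z_t^*)$, $z_t^*\neq0$.

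{\rm (b)} The ML estimate is $\hat\Psi=W\mathbf y$, and its blocks are mutually
independent. In particular,
$\hat\theta(\mathbf z_1^{t-1},\mathbf x_1^{t-1},z_t)$ is independent of the
estimates, taken jointly, of the grand mean, all point effects of covariates,
and all point effects of treatments at other times or on other strata.
\end{T}

The two particular statements contain Theorem 1 of Yin \& Wang (2014a).

\subsection{Net effects of treatments}

Yin and Wang use the theorem when a pattern of net effects $\phi$ constrains
the vector $\theta$ of all point effects of treatments by $\theta=C\phi$.
Suppose that the known matrix $C$ has full column rank, and let $G_\theta$ be
the part of $G$ that belongs to $\theta$. By formula (\ref{score}) in the proof
of the theorem, the score function for $\phi$ is
$\sigma^{-2}C'G_\theta^{-1}(\hat\theta-C\phi)$. Hence the ML estimate is the
weighted regression estimate
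$$
\hat\phi=(C'G_\theta^{-1}C)^{-1}C'G_\theta^{-1}\hat\theta ;
$$
compare Wang \& Yin (2020b, Proposition 1). Here, as in the original theorem,
independence concerns the differences of averages $\hat\theta$ that enter this
regression. The fitted values $C\hat\phi$ are in general dependent.

\subsection{Outcomes with unequal variances}

Now let $y_i$ have any distribution with a finite variance $v_i$ determined by
the complete history of unit $i$, and let $v(h)$ be the average of $v_i$ over
stratum $h$. Let $\mathbf w$ be $\mathbf w_*$ or a row from a block $g\neq h$
with $g$ no longer than $h$. The proof of (\ref{gram}) shows that $\mathbf w$
has a constant value $c$ on stratum $h$. Since $\mathbf w_{h,a}$ vanishes
elsewhere,
$$
{\rm cov}(\mathbf w'\mathbf y,\ \mathbf w_{h,a}'\mathbf y)
=c\,\mathbf w_{h,a}'\mathbf v=c\,\{v(h,a)-v(h,0)\}.
$$
With a common variance, the blocks of $W\mathbf y$ are thus uncorrelated even
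without normality. Conversely, suppose that all blocks are uncorrelated. Taking
$\mathbf w=\mathbf w_*$ gives $v(h,a)=v(h,0)$ for all $(h,a)$. Every substratum
then has the same average variance as the stratum it came from, so all $v_i$
are equal.

\section{Illustration}

Take $T=2$ and six units whose values of $(z_1,x_1,z_2)$ are $(0,0,0)$,
$(0,0,1)$, $(0,0,2)$, $(0,1,0)$, $(1,0,0)$ and $(1,0,1)$. With arguments in
temporal order, the equation $\Psi=W\mathbf m$ reads
$$
\begin{pmatrix}
\mu\\ \theta(1)\\ \gamma(0,1)\\ \theta(0,0,1)\\ \theta(0,0,2)\\ \theta(1,0,1)
\end{pmatrix}
=
\begin{pmatrix}
1/6&1/6&1/6&1/6&1/6&1/6\\
-1/4&-1/4&-1/4&-1/4&1/2&1/2\\
-1/3&-1/3&-1/3&1&0&0\\
-1&1&0&0&0&0\\
-1&0&1&0&0&0\\
0&0&0&0&-1&1
\end{pmatrix}\mathbf m .
$$
Only the fourth and fifth rows share a block, and
$$
G={\rm diag}\left\{\frac16,\ \frac34,\ \frac43,\
\begin{pmatrix}2&1\\1&2\end{pmatrix},\ 2\right\}.
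$$
By (\ref{score}), the score function for $\theta(0,0,1)$ is
$$
\frac{2y_2-y_1-y_3-2\theta(0,0,1)+\theta(0,0,2)}{3\sigma^2}.
$$
It does involve the other parameter of its block, and the two estimates in this
block have correlation $1/2$ because they share a control group. Hence the
blocks in Theorem \ref{main} cannot be made smaller.

\section{Concluding Remarks}

In this article, we have reduced both statements of the theorem of Yin and Wang
to the block diagonal form of one matrix. The original proof works with the map
from point parameters to means, which has to be constructed recursively. We
work with the map from means to point parameters, which is their definition.
The recursion, the sums over complete histories and the cancellation of the
nuisance term all disappear, and no nonzero entry of $G$ or $G^{-1}$ has to be
calculated.

One could also reach the theorem through the factorization of Kolaczyk \& Nowak
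(2004). That route requires breaking each split into binary splits, calculating
the conditional normal distribution at each of them, and converting the
resulting parameters into comparisons with the control. The Gram matrix makes
these steps unnecessary, because it allows the contrasts within a block to be
non-orthogonal. Our comparison is limited to these two arguments, as we have
not seen the proofs in the other cited papers of Yin and Wang.

Like the original theorem, Theorem \ref{main} is conditional on the treatments
and covariates and does not address their sampling variability.

\section*{Supplementary Material A}

\subsection*{Proof of formulas (\ref{gram}) and (\ref{inverse}) in Section 3.2}

Take two rows of $W$ from different blocks. Name them $\mathbf w_{h,a}$ and
$\mathbf w$ in such a way that $\mathbf w$ is either $\mathbf w_*$ or a row
from a block $g\neq h$ with $g$ no longer than $h$. Then $\mathbf w$ is
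constant on stratum $h$: this is clear for $\mathbf w_*$, and otherwise stratum
$h$ lies outside stratum $g$ or inside a single substratum of $g$. But
$\mathbf w_{h,a}$ sums to zero on stratum $h$ and vanishes elsewhere. Hence
$\mathbf w'\mathbf w_{h,a}=0$, which proves (\ref{gram}).

Within block $h$, only $\mathbf w_{h,a}$ is nonzero on substratum $(h,a)$,
$a\neq0$. With (\ref{gram}), this shows that the rows of $W$ are linearly
independent, so $G$ is invertible. The rows lie in $M$, and there are $\dim M$
of them: we start with one group of units and one row, and each split into $k$
substrata adds $k-1$ groups and $k-1$ rows. So the rows are a basis of $M$.
Writing $\mathbf m=W'\beta$ with $\beta$ free, we get
$\Psi=W\mathbf m=G\beta$, which proves (\ref{inverse}). \hfill$\Box$

\subsection*{Proof of Theorem \ref{main} in Section 4.1}

By (\ref{inverse}) and (\ref{lik}), the vector of score functions is
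\begin{equation}\label{score}
\frac{\partial\ell}{\partial\Psi}
=\sigma^{-2}G^{-1}W(\mathbf y-\mathbf m)
=\sigma^{-2}G^{-1}(W\mathbf y-\Psi).
\end{equation}
By (\ref{gram}), $G^{-1}$ is block diagonal, which proves (a).

Since $\ell$ is concave, (\ref{score}) shows that its unique maximizer is
$\hat\Psi=W\mathbf y$. This vector is jointly normal with covariance matrix
$\sigma^2WW'=\sigma^2G$. By (\ref{gram}), its blocks are uncorrelated and
therefore mutually independent, which proves (b). \hfill$\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Girardi, M. \& Sweldens, W. (1997). A new class of unbalanced Haar
wavelets that form an unconditional basis for $L_p$ on general measure spaces.
\emph{Journal of Fourier Analysis and Applications} 3, 457--474.

\item Kolaczyk, E. D. \& Nowak, R. D. (2004). Multiscale likelihood analysis
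and complexity penalized estimation. \emph{Annals of Statistics} 32, 500--527.

\item Robins, J. M. (1986). A new approach to causal inference in mortality
studies with a sustained exposure period. \emph{Mathematical Modelling} 7,
1393--1512.

\item Robins, J. M. \& Wasserman, L. (1997). Estimation of effects of
sequential treatments by reparameterizing directed acyclic graphs.
\emph{Proceedings of the Thirteenth Conference on Uncertainty in Artificial
Intelligence}. arXiv:1302.1566.

\item Tjur, T. (1984). Analysis of variance models in orthogonal designs.
\emph{International Statistical Review} 52, 33--65.

\item Wang, X. \& Yin, L. (2015). Identifying and estimating net effects of
treatments in sequential causal inference. \emph{Electronic Journal of
Statistics} 9. doi:10.1214/15-EJS1046.

\item Wang, X. \& Yin, L. (2020a). New $G$-formula for the sequential causal
effect and blip effect of treatment in sequential causal inference.
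\emph{Annals of Statistics} 48, 138--160.

\item Wang, X. \& Yin, L. (2020b). Hypothesis testing of blip effects in
sequential causal inference. arXiv:2002.00158.

\item Yin, L. \& Wang, X. (2014a). Parametric sequential causal inference in
point parametrization. arXiv:1411.1194.

\item Yin, L. \& Wang, X. (2014b). Estimating net effects of treatments in
treatment sequence without the assumption of strongly ignorable treatment
assignment. arXiv:1411.4277.

\end{list}

\end{document}
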